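# Exact Distribution and Large Deviations of the RLS Precoder with Limited PAPR over Gaussian Massive MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the box-constrained regularized least squares (RLS) precoder, which limits the peak-to-average power ratio (PAPR) in the multi-user downlink. The channel is real with i.i.d. Gaussian entries, and the symbols are BPSK. Ma *et al.* found the large-system limits of the empirical distributions of the precoded vector and of the distortion, provided that the regularization parameter $\lambda$ is positive, or is zero and the users outnumber the antennas. We replace these limits by the exact joint law of the two vectors. It holds for any number of antennas, at least three users and every $\lambda\ge0$, with ties at $\lambda=0$ broken by minimum power. From it we derive a large deviation principle for the empirical distributions, with matching upper and lower bounds, at every fixed ratio of users to antennas. The rate function has a unique zero, so the limit theorem extends to all loads and all $\lambda\ge0$, with exponentially small failure probability. We also obtain the exact exponents of distortion outage and, for $\lambda=0$, of distortion-free transmission.

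## I. Introduction

A base station with hundreds of antennas needs inexpensive power amplifiers, and these are efficient only at low PAPR. One remedy is to choose the transmit vector by regularized least squares under a peak constraint on each antenna. Sedaghat *et al.* [2] analyzed such precoders by the replica method.

Ma *et al.* [1] gave a rigorous analysis for real Gaussian channels, using the Convex Gaussian Min-max Theorem (CGMT) [3]. They proved that the entries of the precoded vector are asymptotically distributed as a clipped Gaussian, and that the distortion is asymptotically Gaussian given the symbol. Their theorems require $\lambda>0$, or $\lambda=0$ with more users than antennas.

These theorems do not describe an array of a given size. They also do not measure how likely an atypical channel is to cause an outage, and they omit the unregularized precoder with more antennas than users. This paper addresses all three points in the same model.

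### A. Contributions and related works

**Performance analysis of the limited-PAPR precoder.** For real i.i.d. Gaussian channels, BPSK symbols and all $\lambda\ge0$, with the minimum-power solution at $\lambda=0$, we prove the following.

- Theorem 1 gives the exact law of the precoded vector and the distortion for $n\ge1$ antennas and $m\ge3$ users.
- Theorem 2 gives a large deviation principle for the two empirical distributions of [1], at any fixed ratio $m/n$.
- Theorem 3 deduces the limit theorems of [1] without their restriction on the parameters, and with exponential concentration.

Theorem 1 comes from a density formula for least squares with a general convex penalty (Theorem 4).

**Earlier refinements of the asymptotic theory.** The analysis of [1] has been extended to one-bit precoding [4], [5]. For related regression problems, there are concentration inequalities [6], universality theorems [7] and limits for some non-convex objectives [8]. These works describe typical behavior or give one-sided tail bounds.

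Closest to Theorem 2 are Asgari, Montanari and Saeed [9] and Montanari and Saeed [10], building on [11]. They use the Kac–Rice formula to obtain exponential *upper* bounds on the probability that a minimizer has an atypical empirical distribution. They allow general losses, but the objective must be smooth. We treat the squared loss with a hard constraint, obtain an identity at finite size, and prove the matching lower bound. To our knowledge, neither the exact law nor the large deviation principle was known for this precoder.

**Origin of the method.** We invert the optimality conditions and change variables. This idea appears in Skovgaard [12], in Zhou's estimator augmentation for the Lasso with a fixed design [13], and in Kac–Rice computations such as that of Fyodorov and Tublin for least squares on a sphere [14]. Here convexity makes the relevant determinant non-negative, so it can be averaged exactly. We compute the average with mixed discriminants, as in [15].

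Exact formulas and thresholds for random *feasibility* problems are classical in integral geometry [16], [17]. The location of the threshold in Corollary 3 is accessible by those methods, and we do not claim it as new.

### B. Paper organization

Section II describes the model, Section III states the results, and Section IV concludes. The theorems are proved in Section V and the lemmas in Section VI.

### C. Notations

$Z\sim\mathcal N(0,1)$ and the uniform sign $S$ are independent. We write $\varphi_n$ for the standard Gaussian density on $\mathbb R^n$, $\varphi=\varphi_1$, and $\Phi$ for the distribution function of $Z$. The $\chi^2_k$ density is $f_k$, set to zero on $(-\infty,0]$.

The falling factorial is $(j)_k=j(j-1)\cdots(j-k+1)$, with $(j)_0=1$ and $(j)_k=0$ for $k<0$. We take $0^0=1$, and zero times any logarithm is zero. The Wasserstein distance of order $k$ is $\mathsf W_k$. For a finite measure $\Lambda$, $\mathrm{KL}(\pi\|\Lambda)=\int\log\frac{\mathrm d\pi}{\mathrm d\Lambda}\,\mathrm d\pi$ if $\pi\ll\Lambda$, and it is $+\infty$ otherwise.

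Random elements $X_n$ satisfy a large deviation principle (LDP) with good rate function $I$ if $I$ has compact sublevel sets and, for all open sets $O$ and closed sets $F$,
$$\liminf_n\tfrac1n\log\mathbb P[X_n\in O]\ge-\inf_OI,\qquad \limsup_n\tfrac1n\log\mathbb P[X_n\in F]\le-\inf_FI .$$

## II. System model and problem formulation

A base station with $n$ antennas sends $\mathbf x\in\mathbb R^n$ to $m$ users. User $i$ receives $[\mathbf{Hx}]_i$ plus independent Gaussian noise of variance $\sigma^2>0$, and decodes by taking the sign. Fix $\rho>0$, $P>0$ and $\lambda\ge0$, and put $b=\sqrt P$ and $\delta=m/n$. For a symbol vector $\mathbf s$, the precoder and its distortion are
$$\hat{\mathbf x}\in\arg\min_{\mathbf x\in[-b,b]^n}\|\mathbf{Hx}-\sqrt\rho\,\mathbf s\|^2+\lambda\|\mathbf x\|^2,\qquad \hat{\mathbf e}=\mathbf H\hat{\mathbf x}-\sqrt\rho\,\mathbf s. \tag{1}$$
When $\lambda=0$, we take the minimizer of least norm.

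**Assumption 1.** $m,n\to\infty$ with $\delta,\rho,P,\lambda$ fixed.

**Assumption 2.** $\mathbf H$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $\mathbf s$ is uniform on $\{\pm1\}^m$ and independent of $\mathbf H$.

**Empirical distributions:** $\hat\mu(\hat{\mathbf x})=\frac1n\sum_i\boldsymbol\delta_{\hat x_i}$ and $\hat\mu(\hat{\mathbf e},\mathbf s)=\frac1m\sum_i\boldsymbol\delta_{(\hat e_i,s_i)}$.

**Per-antenna power and per-user distortion power:** $P_b=\|\hat{\mathbf x}\|^2/n$ and $P_d=\|\hat{\mathbf e}\|^2/m$.

**Bit error rate, averaged over the noise:** $\overline{\mathrm{BER}}=\frac1m\sum_i\Phi\big(-(\sqrt\rho+s_i\hat e_i)/\sigma\big)$.

The limits in [1] are expressed through the saddle point of
$$\mathcal D(\beta,\tau)=\frac{\tau\beta\delta}2+\frac{\rho\beta}{2\tau}-\frac{\beta^2}4+\mathbb E\min_{|x|\le b}\Big\{\Big(\frac\beta{2\tau}+\lambda\Big)x^2-\beta Zx\Big\}.$$

## III. Main results

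### A. Exact distribution of the precoded vector and the distortion error

Each antenna is given a state $\zeta=(x,\eta)$ in the disjoint union $\mathcal E=\mathcal E_1\sqcup\mathcal E_2\sqcup\mathcal E_3$.

- $\mathcal E_1$ and $\mathcal E_2$ are two copies of $[-b,b]\times\{0\}$. They describe unsaturated antennas, and the choice of copy is an auxiliary label.
- $\mathcal E_3=\{\pm b\}\times[0,\infty)$ describes saturated antennas. There $\eta$ is a rescaled multiplier of the peak constraint.

The distance on $\mathcal E$ is the Euclidean distance, plus one between different pieces. Let $\Lambda$ be the finite measure on $\mathcal E$ with density $\varphi(\eta)$ with respect to length. Let $\mathcal P_1(\mathcal E)$ be the space of probability measures with finite first moment, under $\mathsf W_1$.

For $\pi\in\mathcal P_1(\mathcal E)$, set
$$p_i=\pi(\mathcal E_i),\qquad q=\int x^2\,\mathrm d\pi,\qquad c=b\int\eta\,\mathrm d\pi,\qquad \chi=\frac1q\int_{\mathcal E_1}x^2\,\mathrm d\pi. \tag{2}$$
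For $\vartheta\in\mathbb R$, define $d,\ell\ge0$, and then $A$ and $u$, by
$$d-\ell=\vartheta,\qquad d\ell=\lambda,\qquad A=d+\ell q+c,\qquad u=\frac{\rho\delta-A^2}{\delta q}. \tag{3}$$
If $\lambda=0$, then $d$ and $\ell$ are the positive and negative parts of $\vartheta$.

When $\pi$ is the empirical measure $L_n$ of $\zeta_1,\dots,\zeta_n$, put $k=np_1$, $j=np_2$ and
$$W_n(\pi,\vartheta)=\frac{2\rho}{(\rho\delta)^{m/2}}\,\frac{(m)_k}{n^k}\,\frac{d^{m-k}\,\ell^{j}}{q\,(d+\ell)}\;e^{-n(\ell^2q/2+\ell c)}\,f_{m-1}(mu)\,C_n, \tag{4}$$
where
$$C_n=(m-k)\Big(1-\chi+\frac{m}{m-1}\chi u\Big)+n\ell^2q\chi. \tag{5}$$
We set $W_n=0$ if $q=0$, $d+\ell=0$, $u\le0$ or $k>m$.

**Theorem 1 (Exact joint law).** *Let Assumption 2 hold, with $m\ge3$, $n\ge1$ and $\lambda\ge0$. Then $W_n(L_n,\vartheta)\,\Lambda^{\otimes n}(\mathrm d\boldsymbol\zeta)\,\mathrm d\vartheta$ is a probability measure on $\mathcal E^n\times\mathbb R$.*

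*Draw $(\boldsymbol\zeta,\vartheta)$ from this measure. Independently, draw $\mathbf s$ uniformly from $\{\pm1\}^m$ and $\boldsymbol\xi$ uniformly from $\{\boldsymbol\xi\in\mathbb R^m:\sum_i\xi_i=0,\ \|\boldsymbol\xi\|^2=m\}$. Let $x_i$ be the first coordinate of $\zeta_i$, and let $e_i=e(\xi_i,s_i)$, where*
$$e(\xi,s)=\frac{s\,d}{\delta\sqrt\rho}\Big(\sqrt{(\rho\delta-A^2)_+}\;\xi-A\Big). \tag{6}$$
*Then $(\hat{\mathbf x},\hat{\mathbf e},\mathbf s)$ has the same law as $(\mathbf x,\mathbf e,\mathbf s)$. In this representation, $P_b=q$ and $P_d=d^2/\delta$.*

*Proof.* See Section V-C. ∎

Thus, at every size, the antennas interact only through the averages (2) and one scalar $\vartheta$.

### B. Large deviations and limiting distributions

Define $I(\pi,\vartheta)=\mathrm{KL}(\pi\|\Lambda)+V$, where
$$V=\frac{\ell^2q}2+\ell c-p_2\log\ell+(\delta-p_1)\log\frac{\delta-p_1}{d}+p_1+\frac\delta2\Big(\log\frac\rho\delta+u-1-\log u\Big), \tag{7}$$
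and $V=+\infty$ if $q=0$, $u\le0$ or $p_1>\delta$.

Let $\nu_0$ be the law of $(Z,S)$. For a probability measure $\nu$ on $\mathbb R\times\{\pm1\}$, define
$$K(\nu)=\mathrm{KL}(\nu\|\nu_0)+\frac12\Big(1-\int\xi^2\,\mathrm d\nu\Big) \tag{8}$$
if $\int\xi^2\,\mathrm d\nu\le1$ and $\int\xi\,\mathrm d\nu=0$. Otherwise let $K(\nu)=+\infty$.

**Theorem 2 (Large deviations).** *Let Assumptions 1 and 2 hold, with any $\delta>0$ and $\lambda\ge0$.*

*(i) The pair $(L_n,\vartheta)$ of Theorem 1 satisfies an LDP on $\mathcal P_1(\mathcal E)\times\mathbb R$ with good rate function $I$.*

*(ii) The triple $\big(\hat\mu(\hat{\mathbf x}),\hat\mu(\hat{\mathbf e},\mathbf s),P_d\big)$ satisfies an LDP, with the weak topology on measures and the good rate function*
$$\mathcal I(\mu,\mu',v)=\inf\big\{I(\pi,\vartheta)+\delta K(\nu)\big\}.$$
*The infimum is over all $(\pi,\vartheta,\nu)$ such that $\mu$ is the law of $x$ under $\pi$, $\mu'$ is the law of $(e(\xi,s),s)$ under $\nu$, and $v=d^2/\delta$.*

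*Proof.* See Section V-D. ∎

For $\alpha>0$, let $\theta_\alpha(z)$ be $z/\alpha$ clipped to $[-b,b]$, and let $N(\alpha)=\mathbb P[|Z|\le b\alpha]$. Consider the following system in $\alpha,\tau>0$ and $d,\ell\ge0$:
$$\delta\tau^2=\rho+\mathbb E\,\theta_\alpha(Z)^2,\qquad d=\delta\tau-\frac{N(\alpha)}\alpha,\qquad \ell=\alpha-\frac1\tau,\qquad d\ell=\lambda. \tag{9}$$

**Theorem 3 (Limiting distributions for all parameters).** *Let Assumptions 1 and 2 hold, with any $\delta>0$ and $\lambda\ge0$.*

*(i) The system (9) has a unique solution $(\alpha_\star,\tau_\star,d_\star,\ell_\star)$. The function $I$ has a unique zero, at which $\vartheta=\vartheta_\star:=d_\star-\ell_\star$.*

*(ii) Let $\mu_\star$ be the law of $\theta_{\alpha_\star}(Z)$, and let $\mu'_\star$ be the law of*
$$\Big(\frac{d_\star}{\delta\tau_\star}\big(\sqrt{\delta\tau_\star^2-\rho}\;Z-\sqrt\rho\,S\big),\ S\Big).$$
*For every $k\ge1$ and $\epsilon>0$, there is $\kappa>0$ such that, for all large $n$,*
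$$\mathbb P\Big[\mathsf W_k\big(\hat\mu(\hat{\mathbf x}),\mu_\star\big)+\mathsf W_2\big(\hat\mu(\hat{\mathbf e},\mathbf s),\mu'_\star\big)>\epsilon\Big]\le e^{-\kappa n}.$$

*(iii) If $d_\star>0$, then $(2d_\star,\tau_\star)$ is the unique saddle point of $\mathcal D$. This is the case, in particular, if $\lambda>0$ or $\delta>1$.*

*Proof.* See Section V-E. ∎

Parts (ii) and (iii) contain the limit statements of Theorems 1 and 2 in [1].

### C. Characterizations of performance metrics

Assumptions 1 and 2 are in force in Corollaries 1–3.

**Corollary 1 (Power, distortion and bit error rate).** *For all $\delta>0$ and $\lambda\ge0$, the triple $(P_b,P_d,\overline{\mathrm{BER}})$ satisfies an LDP. Its good rate function vanishes only at*
$$\bigg(\delta\tau_\star^2-\rho,\quad \frac{d_\star^2}\delta,\quad \Phi\Big(-\frac{\sqrt\rho\,(\delta\tau_\star-d_\star)}{\sqrt{d_\star^2(\delta\tau_\star^2-\rho)+\sigma^2\delta^2\tau_\star^2}}\Big)\bigg).$$

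*Proof.* $P_b$ and $\overline{\mathrm{BER}}$ are integrals of bounded continuous functions against the two empirical distributions. Apply the contraction principle to Theorem 2(ii), and evaluate these integrals at the limits in Theorem 3. ∎

The exponent of the distortion power reduces to a finite-dimensional problem. Let $M^*$ be the Legendre transform of
$$M(\mathbf a)=\log\Big[(e^{a_1}+e^{a_2})\,\varphi(0)\int_{-b}^be^{a_3x^2}\mathrm dx+2e^{Pa_3+Pa_4^2/2}\,\Phi(ba_4)\Big],\qquad \mathbf a\in\mathbb R^4,$$
and put
$$\Psi(\vartheta)=\inf_{p_1,p_2,q,c\,\ge0}\big\{M^*(p_1,p_2,q,c)+V\big\}. \tag{10}$$

**Corollary 2 (Exact outage exponents).** *For $v>0$, let $\vartheta_v=\sqrt{\delta v}-\lambda/\sqrt{\delta v}$. If $\lambda=0$, allow also $v=0$, with $\vartheta_0=0$. Then*
$$\lim_n\frac1n\log\mathbb P[P_d>v]=-\inf_{\vartheta\ge\vartheta_v}\Psi(\vartheta),\qquad \lim_n\frac1n\log\mathbb P[P_d\le v]=-\inf_{\vartheta\le\vartheta_v}\Psi(\vartheta). \tag{11}$$
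*Each infimum is positive, possibly infinite, unless its half-line contains $\vartheta_\star$.*

*Proof.* $M$ is the logarithmic Laplace transform of $(\mathbf 1_{\mathcal E_1},\mathbf 1_{\mathcal E_2},x^2,b\eta)$ under $\Lambda$. Comparing the theorems of Cramér and Sanov shows that $M^*$ is the minimum of $\mathrm{KL}(\pi\|\Lambda)$ given $(p_1,p_2,q,c)$. Hence $\Psi=\inf_\pi I(\pi,\cdot)$ is the good rate function of $\vartheta$, and its only zero is $\vartheta_\star$.

In Theorem 1, $\{P_d>v\}=\{\vartheta>\vartheta_v\}$. Whenever $I(\pi,\vartheta)$ is finite, $I(\pi,\cdot)$ is continuous at $\vartheta$ (see Section V-D). The infima over an open half-line and over its closure therefore agree, which gives (11). ∎

The auxiliary problem of the CGMT does not in general have the same exponents. For example, let $\lambda=0$ and $\delta>1$. The auxiliary cost in [1] vanishes with probability at least $e^{-Cn}$ for some constant $C$: it suffices that all entries of its $n$-dimensional Gaussian vector be large. In contrast, $\Psi(\vartheta)\to\infty$ as $\vartheta\downarrow0$, because $\Psi$ is lower semicontinuous and $p_1\le1<\delta$ forces $\Psi(0)=\infty$.

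### D. Special case: no regularization

Let $a_c>0$ be the unique solution of the first equation below, and define $\delta_c$ by the second:
$$\mathbb E(|Z|-a_c)_+=\frac\rho P\,a_c,\qquad \delta_c=\mathbb P[|Z|\le a_c]\in(0,1). \tag{12}$$
For example, $\delta_c\approx0.337$ when $\rho=P$.

**Corollary 3 (Distortion-free transmission).** *Let $\lambda=0$.*

*(i) If $\delta<\delta_c$, then $d_\star=0$, and $\mathbb P[\hat{\mathbf e}\ne\mathbf 0]$ decays with exact exponent $\inf_{\vartheta\ge0}\Psi>0$.*

*(ii) If $\delta>\delta_c$, then $d_\star>0$, and $\mathbb P[\hat{\mathbf e}=\mathbf 0]$ decays with exact exponent $\inf_{\vartheta\le0}\Psi\in(0,\infty]$.*

*Proof.* By Lemma 4 below, $\vartheta_\star$ has the sign of $\delta-\delta_c$. Apply Corollary 2 with $v=0$. ∎

By Theorem 3(iii), $\mathcal D$ therefore has a unique finite saddle point also for $\lambda=0$ and $\delta_c<\delta\le1$. This corrects the "only if" part of [1, Theorem 1(i)].

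### E. General convex penalties

Let $\mathbf G$ be an $m\times n$ standard Gaussian matrix with $m\ge2$. Fix $\mathbf y\in\mathbb R^m$ with $Y=\|\mathbf y\|>0$. Let $R:\mathbb R^n\to(-\infty,\infty]$ be proper, closed and convex, with bounded sublevel sets.

In this subsection, $\hat{\mathbf x}$ minimizes $\frac12\|\mathbf y-\mathbf{Gx}\|^2+R(\mathbf x)$. The residual $\hat{\mathbf r}=\mathbf y-\mathbf G\hat{\mathbf x}$ is the same for all minimizers. Put $\hat{\mathbf z}=\hat{\mathbf x}+\mathbf G^T\hat{\mathbf r}$. Optimality means that $\hat{\mathbf x}=\operatorname{prox}_R(\hat{\mathbf z})$.

The map $\operatorname{prox}_R$ is the 1-Lipschitz gradient of a convex function. At almost every $\mathbf z$, it therefore has a symmetric Jacobian $\mathbf D$ with eigenvalues $D_i\in[0,1]$. For $F\subset\{1,\dots,n\}$, a subscript $F$ selects coordinates in an orthonormal eigenbasis of $\mathbf D$.

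For $t>0$ and $\mathbf x=\operatorname{prox}_R(\mathbf z)\ne\mathbf 0$, set
$$\mathbf h=\frac{\mathbf z-\mathbf x}t,\qquad \bar{\mathbf x}=\frac{\mathbf x}{\|\mathbf x\|},\qquad U=\frac{Y^2-(t+\mathbf x^T\mathbf h)^2}{\|\mathbf x\|^2}.$$
With $k=|F|$, $\chi=\|\bar{\mathbf x}_F\|^2$ and $\psi=(\mathbf h_F^T\bar{\mathbf x}_F)^2$, define
$$\begin{aligned}J_F={}&(m-1)_k(1-\chi)+(m-1)_{k-1}\big[(1-\chi)\|\mathbf h_F\|^2+\psi\big]\\&+(m-2)_{k-1}\,U\chi+(m-2)_{k-2}\,U\big[\chi\|\mathbf h_F\|^2-\psi\big].\end{aligned} \tag{13}$$

**Theorem 4 (Exact density for a convex penalty).** *In this setting, the minimizer is almost surely unique on the event $\{\mathbf y^T\hat{\mathbf r}\ne0\}$. Restricted to the event $\mathcal A=\{\mathbf y^T\hat{\mathbf r}\ne0,\ \hat{\mathbf x}\ne\mathbf 0\}$, the law of $(\hat{\mathbf z},\|\hat{\mathbf r}\|)$ has the density*
$$\frac{2}{\|\mathbf x\|^2}\Big(\frac tY\Big)^{m-2}t^{1-n}\,f_{m-1}(U)\,\varphi_n(\mathbf h)\sum_F J_F\prod_{i\in F}D_i\prod_{i\notin F}(1-D_i) \tag{14}$$
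*at $(\mathbf z,t)$. Given $\mathcal A$ and this pair, the component of $\hat{\mathbf r}$ orthogonal to $\mathbf y$ has a uniformly distributed direction.*

*Proof.* See Section V-B. ∎

## IV. Conclusion

Over a real i.i.d. Gaussian channel, the limited-PAPR precoder has an explicit distribution at finite size. This distribution determines the exponential cost of atypical behavior, and it extends the limit theorems of [1] to all loads and all $\lambda\ge0$. The argument relies on the Gaussian law of the channel. We make no claim for correlated, complex or non-Gaussian channels, and for general penalties we prove the density formula but no LDP.

## V. Proof of main results

### A. Tools and auxiliary lemmas

We use the following standard results.

**Area formula** [18, Sec. 3.3]. Let $\Gamma$ be a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, and let $\phi\ge0$ be measurable. Then
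$$\int\sum_{\mathbf z\in\Gamma^{-1}(\mathbf g)}\phi(\mathbf z)\,\mathrm d\mathbf g=\int\phi\,|\det\nabla\Gamma|\,\mathrm d\mathbf z .$$
In particular, almost every fiber of $\Gamma$ is countable.

**Sanov's theorem in $\mathsf W_1$** [19]. Let $\mu$ be a probability measure on a Polish metric space, under which the distance to a fixed point has all exponential moments. Then the empirical measures of i.i.d. samples satisfy an LDP in $\mathsf W_1$, with good rate function $\mathrm{KL}(\cdot\|\mu)$. After normalization, the same bounds apply to $\Lambda^{\otimes n}$ and to the restrictions of $\Lambda$ to the pieces $\mathcal E_i$.

**Contraction principle and Cramér's theorem** [20, Theorems 4.2.1 and 6.1.3]. A continuous image of an LDP with good rate function satisfies an LDP, whose rate is the infimum over the fiber. Exponentially tight averages of i.i.d. pairs, each consisting of a probability measure and a vector, satisfy an LDP. Its rate is the Legendre transform of the logarithmic Laplace transform.

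The next four lemmas are proved in Section VI.

**Lemma 1 (Expected minors).** *Let $\bar{\mathbf x}$ be a unit vector, let $U\ge0$, and let $\mathbf G$ have $m\ge2$ independent rows. Suppose that the first row equals $\mathbf h^T$ and the other rows have covariance $\mathbf I-\bar{\mathbf x}\bar{\mathbf x}^T$. Suppose also that the second row has mean $\sqrt U\,\bar{\mathbf x}^T$ and the later rows are centered. If $\mathbf G_F$ consists of the columns in $F$, then $\mathbb E\det(\mathbf G_F^T\mathbf G_F)=J_F$.*

**Lemma 2 (Small power is negligible).** *Under Assumptions 1 and 2,*
$$\lim_{\epsilon\to0}\limsup_n\tfrac1n\log\mathbb P[P_b\le\epsilon]=-\infty .$$

**Lemma 3 (The sphere).** *For $\boldsymbol\xi,\mathbf s$ as in Theorem 1, and under Assumption 1, the measures $\frac1m\sum_i\boldsymbol\delta_{(\xi_i,s_i)}$ satisfy an LDP in the weak topology with good rate function $\delta K$.*

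Lemma 3 is a variant of a result of Ben Arous, Dembo and Guionnet [21].

**Lemma 4 (The scalar system).** *For every $\delta>0$ and $\lambda\ge0$, the system (9) has a unique solution. If $\lambda=0$, then $d_\star-\ell_\star$ has the sign of $\delta-\delta_c$.*

### B. Proof of Theorem 4

**Inverting the optimality conditions.** By rotation invariance, take $\mathbf y=(Y,0,\dots,0)^T$. Let $\mathbf g^T$ be the first row of $\mathbf G$, and condition on the matrix $\mathbf G'$ of the other rows. For $\mathbf z\in\mathbb R^n$, put
$$\mathbf x=\operatorname{prox}_R(\mathbf z),\qquad \mathbf w=\mathbf z-\mathbf x,\qquad \mathbf v=-\mathbf G'\mathbf x,\qquad B=\mathbf x^T\mathbf w+\|\mathbf v\|^2 .$$
The point $\mathbf z$ equals $\hat{\mathbf z}$ for some minimizer if and only if $\mathbf G^T(\mathbf y-\mathbf{Gx})=\mathbf w$. This condition reads
$$r_1\mathbf g=\mathbf w+\mathbf G'^T\mathbf G'\mathbf x,\qquad r_1=Y-\mathbf g^T\mathbf x, \tag{15}$$
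and the residual is then $\mathbf r=(r_1,\mathbf v)$.

Multiplying the first equation by $\mathbf x^T$ gives $r_1(Y-r_1)=B$. Conversely, let $r_1\ne0$ solve this quadratic, and define $\mathbf g$ by the first equation of (15). Then the second equation holds too.

The solutions with $\mathbf x\ne\mathbf 0$ and $r_1\notin\{0,Y/2\}$ are therefore exactly the preimages of $\mathbf g$ under the two maps
$$\Gamma_\pm(\mathbf z)=\frac{\mathbf w+\mathbf G'^T\mathbf G'\mathbf x}{r_1^\pm},\qquad r_1^\pm=\frac{Y\pm\sqrt{Y^2-4B}}2 .$$
These maps are locally Lipschitz on the open sets $\{\mathbf x\ne\mathbf 0,\ 4B<Y^2,\ r_1^\pm\ne0\}$.

The case $r_1=Y/2$ has probability zero. Indeed, for each fixed $\mathbf z$ we have $\mathbb P[4B=Y^2]=0$. By Fubini's theorem, the set $\{\mathbf z:4B=Y^2\}$ is Lebesgue-null for almost every $\mathbf G'$. So is its image under the Lipschitz map $2(\mathbf w+\mathbf G'^T\mathbf G'\mathbf x)/Y$, and $r_1=Y/2$ requires $\mathbf g$ to lie in that image.

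If $r_1\notin\{0,Y/2\}$ and the minimizer is not unique, there is a segment of nonzero minimizers. One of the fibers $\Gamma_\pm^{-1}(\mathbf g)$ is then uncountable, which has probability zero. This proves the uniqueness statement.

**The Jacobian.** Differentiating (15) gives
$$(r_1\mathbf I-\mathbf g\mathbf x^T)\,\nabla\Gamma_\pm=\mathbf I-\mathbf D+\mathbf G^T\mathbf G\mathbf D .$$
Since $\mathbf g^T\mathbf x=Y-r_1$, it follows that
$$|\det\nabla\Gamma_\pm|=\frac{|\Delta|}{|r_1|^{n-1}\,|2r_1-Y|},\qquad \Delta=\det(\mathbf I-\mathbf D+\mathbf G^T\mathbf G\mathbf D). \tag{16}$$
In an eigenbasis of $\mathbf D$, multilinearity in the columns gives
$$\Delta=\sum_F\det(\mathbf G_F^T\mathbf G_F)\prod_{i\in F}D_i\prod_{i\notin F}(1-D_i)\ \ge0. \tag{17}$$
By the area formula and Tonelli's theorem, for every measurable $\phi\ge0$,
$$\mathbb E[\phi(\hat{\mathbf z},\hat{\mathbf r})\mathbf 1_{\mathcal A}]=\sum_\pm\int\mathbb E_{\mathbf G'}\Big[\phi(\mathbf z,\mathbf r)\frac{\varphi_n(\mathbf g)\,\Delta}{|r_1|^{n-1}|2r_1-Y|}\Big]\mathrm d\mathbf z .$$
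Here $\mathbf g=\Gamma_\pm(\mathbf z)$, and the integrand is zero outside the domain of $\Gamma_\pm$.

**Averaging over $\mathbf G'$.** Fix $\mathbf z$ with $\mathbf x\ne\mathbf 0$, and let a tilde denote restriction to $\mathbf x^\perp$. The vector $\mathbf v\sim\mathcal N(\mathbf 0,\|\mathbf x\|^2\mathbf I_{m-1})$ is independent of $\tilde{\mathbf G}'$. Fix $\mathbf v$ and the sign $\pm$. This fixes $\mathbf r$ and $t=\|\mathbf r\|$, and
$$\varphi_n(\mathbf g)=\varphi\Big(\frac{Y-r_1}{\|\mathbf x\|}\Big)\,\varphi_{n-1}\Big(\frac{\tilde{\mathbf w}-\tilde{\mathbf G}'^T\mathbf v}{r_1}\Big).$$

For a standard Gaussian $m\times(n-1)$ matrix $\tilde{\mathbf G}$, the last factor divided by $|r_1|^{n-1}$ is the conditional density of $\tilde{\mathbf G}^T\mathbf r$ at $\tilde{\mathbf w}$, given $\tilde{\mathbf G}'$. The unconditional density is $t^{1-n}\varphi_{n-1}(\tilde{\mathbf w}/t)$. By Bayes' rule, the density of $(\mathbf z,\mathbf v)$ on each branch is
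$$\frac{\|\mathbf x\|^{1-m}}{|2r_1-Y|}\,\varphi_m\Big(\frac{\mathbf y-\mathbf r}{\|\mathbf x\|}\Big)\,t^{1-n}\varphi_{n-1}\Big(\frac{\tilde{\mathbf w}}t\Big)\;\mathbb E\big[\Delta\,\big|\,\mathbf{Gx}=\mathbf y-\mathbf r,\ \tilde{\mathbf G}^T\mathbf r=\tilde{\mathbf w}\big], \tag{18}$$
where the last factor is computed for a standard Gaussian $\mathbf G$.

The quadratic equation for $r_1$ says that $\mathbf r^T(\mathbf y-\mathbf r)=\mathbf x^T\mathbf w$, that is, $\mathbf y^T\mathbf r=t(t+\mathbf x^T\mathbf h)$. Hence $(\mathbf y-\mathbf r)/\|\mathbf x\|$ has component $\bar{\mathbf x}^T\mathbf h$ along $\mathbf r$, and its orthogonal component has squared norm $U$. This has two consequences.

- The two Gaussian densities in (18) multiply to $(2\pi)^{-(m-1)/2}e^{-U/2}\varphi_n(\mathbf h)$.
- Take an orthonormal basis of $\mathbb R^m$ whose first two vectors point along $\mathbf r$ and along that orthogonal component. In this basis, the conditioned matrix $\mathbf G$ satisfies the hypotheses of Lemma 1. By (17), the conditional expectation in (18) is the sum in (14).

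**Radial coordinates.** The density (18) depends on $\mathbf v$ only through $\|\mathbf v\|$, which proves the statement about the direction.

We have $\|\mathbf v\|^2=r_1(Y-r_1)-\mathbf x^T\mathbf w$ and $t^2=Yr_1-\mathbf x^T\mathbf w$. Up to finitely many points, the pairs $(\pm,\|\mathbf v\|)$ therefore correspond bijectively to the values $t>0$ with $U>0$. If $\omega$ denotes surface measure on the unit sphere of $\mathbb R^{m-1}$, then
$$\frac{\mathrm d\mathbf v}{|2r_1-Y|}=\|\mathbf v\|^{m-3}\,\frac tY\,\mathrm dt\,\mathrm d\omega,\qquad \|\mathbf v\|=\frac{t\,\|\mathbf x\|\sqrt U}Y .$$
The total mass of $\omega$, multiplied by $(2\pi)^{-(m-1)/2}U^{(m-3)/2}e^{-U/2}$, equals $2f_{m-1}(U)$. Substituting into (18) gives (14). ∎

### C. Proof of Theorem 1

**Case $\lambda>0$.** Condition on $\mathbf s$. Apply Theorem 4 with $\mathbf G=\sqrt n\,\mathbf H$ and $\mathbf y=\sqrt{\rho n}\,\mathbf s$, taking $R(\mathbf x)=n\lambda\|\mathbf x\|^2/2$ on the box and $+\infty$ outside it. Then $Y=n\sqrt{\rho\delta}$ and $\hat{\mathbf r}=-\sqrt n\,\hat{\mathbf e}$.

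The equality $\hat{\mathbf x}=\mathbf 0$ requires $\mathbf H^T\mathbf s=\mathbf 0$, which has probability zero. Also $\mathbf y^T\hat{\mathbf r}=\|\hat{\mathbf r}\|^2+\hat{\mathbf x}^T\mathbf G^T\hat{\mathbf r}\ge n\lambda\|\hat{\mathbf x}\|^2$. Hence $\mathbb P[\mathcal A]=1$.

Put $d=t/n$, $\ell=\lambda/d$ and $\vartheta=d-\ell$, so that $\mathrm dt/t=\mathrm d\vartheta/(d+\ell)$. The proximal map clips $z_i/(1+n\lambda)$ to $[-b,b]$. Thus $\mathbf D$ is diagonal, and $h_i=\ell x_i+\operatorname{sign}(x_i)\eta_i$, where $\eta_i\ge0$ vanishes when $|x_i|<b$.

In each nonzero term of the sum in (14), label the coordinates as follows.

- If $i\in F$, then $i$ is unsaturated and $D_i\,\mathrm dz_i=\mathrm dx_i$. Assign it to $\mathcal E_1$.
- If $i\notin F$ is unsaturated, then $(1-D_i)\,\mathrm dz_i=n\lambda\,\mathrm dx_i=t\ell\,\mathrm dx_i$. Assign it to $\mathcal E_2$.
- If $i$ is saturated, then $D_i=0$ and $\mathrm dz_i=t\,\mathrm d\eta_i$. Assign it to $\mathcal E_3$.

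In the notation of (2) and (3), we have $\|\mathbf x\|^2=nq$, $t+\mathbf x^T\mathbf h=nA$ and $U=mu$. Moreover,
$$\varphi_n(\mathbf h)=e^{-n(\ell^2q/2+\ell c)}\prod_i\varphi(\eta_i).$$
Since $\mathbf h_F=\ell\mathbf x_F$, the last term of (13) vanishes. For $k\le m$ this leaves
$$J_F=(m-1)_k(1-\chi)+\big[(m-1)_{k-1}\,n\ell^2q+(m-2)_{k-1}\,mu\big]\chi=\frac{(m)_k}m\,C_n,$$
while $J_F=0$ for $k>m$. The labeled version of (14) is therefore
$$\frac2{nq}\,Y^{2-m}\,t^{m-k}\ell^j\,f_{m-1}(mu)\,e^{-n(\ell^2q/2+\ell c)}\,\frac{(m)_k}m\,C_n\;\Lambda^{\otimes n}(\mathrm d\boldsymbol\zeta)\,\frac{\mathrm dt}t .$$
This equals $W_n\,\Lambda^{\otimes n}(\mathrm d\boldsymbol\zeta)\,\mathrm d\vartheta$. It has mass one and does not depend on $\mathbf s$.

Finally, $\|\hat{\mathbf e}\|^2=nd^2$, and $\mathbf y^T\hat{\mathbf r}=n^2dA$ gives $\mathbf s^T\hat{\mathbf e}/m=-dA/(\delta\sqrt\rho)$. The direction of the remaining component of $\hat{\mathbf e}$ is uniform in $\mathbf s^\perp$, as is that of $(s_i\xi_i)_i$. This gives (6).

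**A uniform bound.** Suppose that $q\ge\epsilon$ and $W_n>0$. Then $A<\sqrt{\rho\delta}$, so $d,\ell,c,u$ and $|\vartheta|$ are bounded in terms of $\epsilon,\rho,\delta$. Moreover,
$$\frac{d^{m-k}\,C_n}{d+\ell}\le B_\epsilon\,n\,d^{(m-k-1)_+}, \tag{19}$$
where $B_\epsilon$ depends only on $\epsilon,\rho,\delta,P$. For $k<m$ this follows from $d\le d+\ell$. For $k=m$ it follows from $C_n=n\ell^2q\chi$.

**Case $\lambda=0$.** Write $\hat{\mathbf x}_\lambda$ for the solution of (1). Comparing costs gives $\|\hat{\mathbf x}_\lambda\|\le\|\hat{\mathbf x}_0\|$. Every limit point as $\lambda\downarrow0$ minimizes the unregularized cost, so $\hat{\mathbf x}_\lambda\to\hat{\mathbf x}_0$.

Fix $m$ and $n$. Apply the case already proved to a bounded continuous function of $(\mathbf x,\mathbf e,\mathbf s)$ that vanishes for $q\le\epsilon$. As $\lambda\downarrow0$, $W_n$ converges to its value at $\lambda=0$, except possibly on the null set where $\vartheta=0$ or the limiting $u$ is zero.

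Since $m\ge3$, the density $f_{m-1}$ is bounded. With (19), this justifies dominated convergence. The two laws in the theorem therefore agree on $\{\mathbf x\ne\mathbf 0\}$, and neither charges $\{\mathbf x=\mathbf 0\}$. ∎

### D. Proof of Theorem 2

Stirling's formula gives, uniformly in $0\le k\le m$ and $u>0$,
$$\begin{aligned}\log\frac{(m)_k}{n^k}&=n\big[\delta\log\delta-(\delta-p_1)\log(\delta-p_1)-p_1\big]+O(\log n),\\ \log f_{m-1}(mu)&=\frac{m-3}2\log u-\frac m2(u-1)+O(\log n).\end{aligned} \tag{20}$$
The quantities in (2) and (3) are continuous in $(\pi,\vartheta)$ on $\{q>0\}$.

**Upper bound.** Work first on $\{q\ge\epsilon\}$. By (19) and (20), there is a constant $B'_\epsilon$ such that $W_n\le e^{nB'_\epsilon}\mathbf 1_{\{|\vartheta|\le B'_\epsilon\}}$ on this set.

The function $(a,y)\mapsto a\log y$ is upper semicontinuous on $[0,\infty)^2$. Hence $V$ is lower semicontinuous on $\{q\ge\epsilon\}$, and (19) and (20) give
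$$\limsup_n\tfrac1n\log W_n(\pi_n,\vartheta_n)\le-V(\pi,\vartheta)\quad\text{whenever }(\pi_n,\vartheta_n)\to(\pi,\vartheta). \tag{21}$$
The same holds along subsequences.

Let $\mathcal C\subset\{q\ge\epsilon,\ |\vartheta|\le B'_\epsilon\}$ be closed, and let $L>0$. The set $\mathcal C\cap\{\mathrm{KL}(\pi\|\Lambda)\le L\}$ is compact. By (21) and lower semicontinuity of $\mathrm{KL}$, each of its points $(\pi,\vartheta)$ has a neighborhood on whose closure, for large $n$,
$$\tfrac1n\log W_n\le-\min\{V(\pi,\vartheta),L\}+1/L,\qquad \mathrm{KL}(\cdot\|\Lambda)\ge\mathrm{KL}(\pi\|\Lambda)-1/L .$$
Take a finite subcover, and apply Sanov's upper bound to each member. The uncovered part of $\mathcal C$ has probability at most $e^{n(B'_\epsilon-L+o(1))}$. Letting $L\to\infty$ gives
$$\limsup_n\tfrac1n\log\mathbb P[(L_n,\vartheta)\in\mathcal C]\le-\inf_{\mathcal C}I .$$
Since $q=P_b$, Lemma 2 lets us send $\epsilon\to0$. The upper bound follows for every closed set.

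**Lower bound.** Let $I(\pi,\vartheta)<\infty$. Then $\pi\ll\Lambda$, $q>0$, $u>0$ and $p_1\le\delta$. In addition, $d=0$ forces $p_1=\delta$, and $\ell=0$ forces $p_2=0$. Each logarithm in (7) that is singular at $\vartheta$ thus has coefficient zero, so $I(\pi,\cdot)$ is continuous at $\vartheta$.

After a small perturbation of $\vartheta$, we may therefore assume $d+\ell>0$. Near $\vartheta$, each of $d$ and $\ell$ is then either identically zero or bounded away from zero.

Keep only the configurations with the exact counts
$$j=\lfloor np_2\rfloor,\qquad k=\begin{cases}m,&d=0,\\ \min\{\lfloor np_1\rfloor,\,m-1\},&d>0.\end{cases}$$
For these configurations, $C_n$ is bounded below by a positive constant near $(\pi,\vartheta)$. If $d>0$, this holds because $C_n\ge\min\{1,u\}$. If $d=0$, it holds because $\ell>0$ and $\chi(\pi)>0$.

Fix $\epsilon>0$. By (20), on a small enough neighborhood of $(\pi,\vartheta)$ and for large $n$, these configurations satisfy $W_n\ge e^{-n(V(\pi,\vartheta)+\epsilon)}$.

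It remains to bound their $\Lambda^{\otimes n}$-measure. The labels can be chosen in $\exp(-n\sum_ip_i\log p_i+o(n))$ ways. Apply Sanov's lower bound on each piece with $p_i>0$, at the conditional law $\pi(\cdot|\mathcal E_i)$. A piece with $p_i=0$ receives $O(1)$ coordinates, which we confine to a bounded set. By the chain rule,
$$\sum_{i:\,p_i>0}p_i\big[\log p_i+\mathrm{KL}\big(\pi(\cdot|\mathcal E_i)\,\big\|\,\Lambda|_{\mathcal E_i}\big)\big]=\mathrm{KL}(\pi\|\Lambda).$$
So the configurations with these counts, and with $L_n$ in any fixed neighborhood of $\pi$, have measure at least $e^{-n\mathrm{KL}(\pi\|\Lambda)-o(n)}$. Integrating over a small interval around $\vartheta$ and letting $\epsilon\to0$ proves the lower bound.

**Goodness.** The lower bound and Lemma 2 imply that $\inf_{\{q<\epsilon\}}I\to\infty$ as $\epsilon\to0$. Each sublevel set of $I$ therefore lies in some set $\{q\ge\epsilon\}$. There $V$ is lower semicontinuous, is bounded below, and is finite only for bounded $\vartheta$. Since $\mathrm{KL}(\cdot\|\Lambda)$ has compact sublevel sets, so does $I$. This proves (i).

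**Proof of (ii).** The empirical measure in Lemma 3 is independent of $(L_n,\vartheta)$. Both LDPs hold on Polish spaces with good rate functions, so the joint LDP holds with rate $I+\delta K$. By Theorem 1, the triple in (ii) is distributed as a continuous image of these variables. The contraction principle completes the proof. ∎

### E. Proof of Theorem 3

**Proof of (i).** Lemma 4 gives the statement about (9). To find the zeros of $I$, we write it as a sum of three non-negative terms.

Let $I(\pi,\vartheta)<\infty$. Define $\tau>0$ by $\delta\tau^2=A\tau+q$, and put $\alpha=\ell+1/\tau$ and $a=A/(\delta\tau)\in[0,1)$. Then
$$\frac q{\delta\tau^2}=1-a,\qquad \frac\rho{\delta\tau^2}=a^2+(1-a)u. \tag{22}$$

Let $\gamma$ be the measure on $\mathcal E$ whose density with respect to length is $\varphi(\alpha|x|+\eta)$, multiplied by $1/\tau$ on $\mathcal E_1$, by $\ell$ on $\mathcal E_2$ and by $1$ on $\mathcal E_3$. It is a probability measure. Under it, $x$ is distributed as $\theta_\alpha(Z)$, and $\gamma(\mathcal E_1)=N(\alpha)/(\alpha\tau)$. Changing the reference measure gives
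$$\mathrm{KL}(\pi\|\Lambda)=\mathrm{KL}(\pi\|\gamma)-\frac{\alpha^2q}2-\alpha c-p_1\log\tau+p_2\log\ell .$$

Write $\mathrm{kl}(y,y')=y\log(y/y')-y+y'$ for $y,y'\ge0$. This function is non-negative and vanishes only when $y=y'$. Adding (7), and using $\ell q+c=A-d$, yields
$$I=\mathrm{KL}(\pi\|\gamma)+\mathrm{kl}\Big(\delta-p_1,\frac d\tau\Big)+\delta-\frac A\tau-\frac q{2\tau^2}+\frac\delta2\Big(\log\frac\rho{\delta\tau^2u}+u-1\Big).$$
By (22), this becomes
$$I=\mathrm{KL}(\pi\|\gamma)+\mathrm{kl}\Big(\delta-p_1,\frac d\tau\Big)+\frac\delta2\Big[u-a+\log\Big(1-a+\frac{a^2}u\Big)\Big]. \tag{23}$$
Concavity of the logarithm gives $\log(1-a+a^2/u)\ge a\log(a/u)$, so the bracket is at least $\mathrm{kl}(a,u)$.

Hence $I=0$ forces $\pi=\gamma$, $d=\tau(\delta-p_1)$ and $u=a$. By (22), the last equality gives $\delta\tau^2=\rho+q$. Together these show that $(\alpha,\tau,d,\ell)$ solves (9), which determines $(\pi,\vartheta)$ uniquely. A zero exists, because a good rate function of probability measures attains the value zero.

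**Proof of (ii).** The only zero of $K$ is $\nu_0$. At the zero of $I$ we have $A=\rho/\tau_\star$, and (6) becomes
$$e(\xi,s)=\frac{d_\star}{\delta\tau_\star}\big(\sqrt{\delta\tau_\star^2-\rho}\;s\xi-\sqrt\rho\,s\big).$$
So $\mathcal I$ vanishes only at $(\mu_\star,\mu'_\star,d_\star^2/\delta)$. Since $\mathcal I$ is good, the complement of any neighborhood of this point has exponentially small probability.

On $[-b,b]$, weak convergence is equivalent to convergence in $\mathsf W_k$. On $\mathbb R\times\{\pm1\}$, weak convergence together with convergence of second moments is equivalent to convergence in $\mathsf W_2$. The second moments of $e$ under $\hat\mu(\hat{\mathbf e},\mathbf s)$ and $\mu'_\star$ are $P_d$ and $d_\star^2/\delta$. This proves (ii).

**Proof of (iii).** The function $\mathcal D$ is strictly concave in $\beta$. For $\beta>0$ it is strictly convex in $\tau$, because $x^2/\tau$ is jointly convex and $\rho>0$.

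The inner minimizer in $\mathcal D$ is $\theta_\alpha(Z)$ with $\alpha=1/\tau+2\lambda/\beta$, and $\mathbb E[Z\theta_\alpha(Z)]=N(\alpha)/\alpha$. The stationarity equations of $\mathcal D$ are therefore (9) with $d=\beta/2$. If $d_\star>0$, then $(2d_\star,\tau_\star)$ is stationary, and so it is the unique saddle point.

Finally, $d_\star>0$ when $\lambda>0$, since $d_\star\ell_\star=\lambda$. When $\lambda=0$ and $\delta>1>\delta_c$, it follows from Lemma 4. ∎

## VI. Proofs of the lemmas

### A. Proof of Lemma 1

Let $\mathbf M_i$ be the second-moment matrix of row $i$ of $\mathbf G_F$. By the Cauchy–Binet formula, $\det(\mathbf G_F^T\mathbf G_F)$ is the sum of the squared minors over all sets $Q$ of $k$ rows.

The expected squared minor for $Q$ is the coefficient of $\prod_{i\in Q}a_i$ in $\det(\sum_{i=1}^ma_i\mathbf M_i)$. Indeed, this holds for deterministic rows, the coefficient is multilinear in $(\mathbf M_i)_{i\in Q}$, and the rows are independent.

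Put $a=a_2+\dots+a_m$. Then
$$\sum_ia_i\mathbf M_i=a\mathbf I+a_1\mathbf h_F\mathbf h_F^T+(a_2U-a)\,\bar{\mathbf x}_F\bar{\mathbf x}_F^T .$$
By the determinant formula for a rank-two update, its determinant is
$$a^k(1-\chi)+a^{k-1}a_1\big[(1-\chi)\|\mathbf h_F\|^2+\psi\big]+a^{k-1}a_2\,U\chi+a^{k-2}a_1a_2\,U\big[\chi\|\mathbf h_F\|^2-\psi\big].$$
In $a^k$, $a^{k-1}a_1$, $a^{k-1}a_2$ and $a^{k-2}a_1a_2$, the coefficients of the square-free monomials sum respectively to
$$(m-1)_k,\qquad (m-1)_{k-1},\qquad (m-2)_{k-1},\qquad (m-2)_{k-2}.$$
This gives (13). ∎

### B. Proof of Lemma 2

Suppose that $\|\mathbf H\|\le L$ and $P_b\le\epsilon\le P/2$. At least $n/2$ antennas are then unsaturated. For each of them, stationarity gives
$$\sqrt\rho\,[\mathbf H^T\mathbf s]_i=[(\mathbf H^T\mathbf H+\lambda\mathbf I)\hat{\mathbf x}]_i .$$
The squares of the right-hand sides sum to at most $(L^2+\lambda)^2\epsilon n$. So at least $n/4$ of the variables $\sqrt\rho\,[\mathbf H^T\mathbf s]_i$ have modulus at most $2(L^2+\lambda)\sqrt\epsilon$. These $n$ variables are i.i.d. $\mathcal N(0,\rho\delta)$.

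Combine a union bound with the Gaussian tail bound for $\|\mathbf H\|$. For $L>1+\sqrt\delta$, this gives
$$\mathbb P[P_b\le\epsilon]\le2^n\Big(2(L^2+\lambda)\sqrt{\epsilon/(\rho\delta)}\Big)^{n/4}+e^{-n(L-1-\sqrt\delta)^2/2}.$$
Let $\epsilon\to0$, and then $L\to\infty$. ∎

### C. Proof of Lemma 3

Let $(g_i,s_i)$, $i\le m$, be i.i.d. with law $\nu_0$. Put $M_1=\frac1m\sum_ig_i$, $M_2=\frac1m\sum_ig_i^2$ and $\varsigma^2=M_2-M_1^2$. We may take $\xi_i=(g_i-M_1)/\varsigma$.

The averages of $(\boldsymbol\delta_{(g_i,s_i)},g_i,g_i^2)$ are exponentially tight, because each component is. Cramér's theorem gives an LDP at speed $m$, with rate
$$\sup_{f\in C_b,\ a_1\in\mathbb R,\ a_2<1/2}\Big\{\int f\,\mathrm d\nu'+a_1M_1+a_2M_2-\log\int e^{f+a_1g+a_2g^2}\mathrm d\nu_0\Big\}$$
at the point $(\nu',M_1,M_2)$.

Maximize first over $f$, using the Donsker–Varadhan formula, and then over $a_1$ and $a_2$. The result is
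$$\mathrm{KL}(\nu'\|\nu_0)+\tfrac12\Big(M_2-\int g^2\,\mathrm d\nu'\Big)$$
if $M_2\ge\int g^2\,\mathrm d\nu'$ and $M_1=\int g\,\mathrm d\nu'$. Otherwise it is $+\infty$.

The rate is finite only where $\varsigma>0$, and standardization is continuous there. If $\nu$ is the image of $\nu'$ under $g\mapsto(g-M_1)/\varsigma$, the rate equals
$$K(\nu)+\tfrac12\big(M_1^2+\varsigma^2-1-\log\varsigma^2\big).$$
Minimizing over $M_1$ and $\varsigma$ leaves $K(\nu)$. Since $m=\delta n$, the contraction principle proves the lemma. ∎

### D. Proof of Lemma 4

The first equation of (9) defines $\tau$ as a function of $\alpha$. Put $T=\alpha\tau$ and $X=\delta-N/T$. Then $d=\tau X$ and $\ell=(T-1)/\tau$. We must therefore solve $X(T-1)=\lambda$ subject to $X\ge0$ and $T\ge1$.

Since
$$\delta T^2=\rho\alpha^2+\mathbb E\min\{Z^2,P\alpha^2\}, \tag{24}$$
the function $T$ increases strictly from $0$ to $\infty$.

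Let $N_2=\mathbb E[Z^2\mathbf 1_{\{|Z|\le b\alpha\}}]>0$. Differentiating (24) gives $\delta T\alpha T'=\delta T^2-N_2$, and integration by parts gives $\alpha N'=N-N_2$. Hence
$$\alpha X'=\frac{N_2}{\delta T^2}\big(X+\delta(T-1)\big).$$
If $T\ge1$ and $X\ge0$ at some point, this linear equation shows that $X$ is positive and strictly increasing beyond that point. Also $X\to\delta$ as $\alpha\to\infty$.

The admissible values of $\alpha$ thus form a half-line $[\alpha_0,\infty)$. On it, $X(T-1)$ increases continuously and strictly from $0$ to $\infty$. This proves existence and uniqueness, and it shows that $\alpha_\star=\alpha_0$ when $\lambda=0$.

Now let $\lambda=0$, and let $\alpha_1$ solve $T=1$.

- If $X(\alpha_1)\ge0$, then $\alpha_0=\alpha_1$, $\ell_\star=0$ and $d_\star=\tau_\star X(\alpha_1)$.
- If $X(\alpha_1)<0$, then $\alpha_0>\alpha_1$, $\ell_\star>0$ and $d_\star=0$.

So $d_\star-\ell_\star$ has the sign of $X(\alpha_1)$. With $a=b\alpha_1$, equation (24) gives
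$$X(\alpha_1)=\delta-N(\alpha_1)=a\Big(\frac\rho P\,a-\mathbb E(|Z|-a)_+\Big),$$
which has the sign of $a-a_c$. By (24), $a$ increases strictly with $\delta$, from $0$ to $\infty$. By the last display, $a=a_c$ exactly when $\delta=\delta_c$. ∎
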